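# On the smoothness of the uncertainty in one-dimensional regularization: sharp bounds for arbitrary sampling points

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bayesian view of regularization, the reconstructed function has a variance at every point. For the second-order smoothness term, Keren and Nissenboim showed that this variance is a polynomial of degree at most six between sampling points. Its coefficients can be arbitrarily large, and the theorem does not say how the pieces fit together. We prove a global estimate that is independent of the sampling. Consider a function on the line, observed at finitely many points with independent Gaussian errors, and a roughness term $\lambda\int(Lf)^2$, where $L$ is a product of $m$ factors $\mathrm d/\mathrm dx-a_s$ with $a_s\ge0$. This covers smoothing splines of all orders, splines in tension and half-integer Matérn priors. Whenever the posterior is proper, the derivative of order $2m-1$ of the variance is bounded by $2^{2m-3}/\lambda$ off the sampling points, whatever their number, location and accuracy. Both the constant and the order are optimal. For smoothing splines we also find the closure of the joint range of the corresponding quantities for the function and its derivatives. In the cubic case we show that $l$ samples produce at most $l-1$ local maxima of the variance, and we prove a sharp inequality between the variances of the function and of its derivative.

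## 1. Regularization and uncertainty

A function recovered from sparse and noisy measurements is more trustworthy at some points than at others. The posterior variance records this, and it is used to draw error bars and to decide where to measure next. It is therefore natural to ask how irregular the variance can be as a function of position.

One might expect the answer to depend on the measurements. They may form tight clusters, be spaced on many different scales, or differ greatly in accuracy. The linear systems that define the variance then become ill conditioned. It will be shown that one derivative of the variance nevertheless obeys a universal bound.

### 1.1. The model

A *design* consists of points $x_1<\dots<x_l$ and weights $w_i=1/(2\sigma_i^2)>0$, where $\sigma_i^2$ is the noise variance at $x_i$. The components of $\mathbb R\setminus\{x_1,\dots,x_l\}$ are called *gaps*. Fix $m\ge1$, $\lambda>0$ and $a_1,\dots,a_m\ge0$, write $D=\mathrm d/\mathrm dx$, and put

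$$L_k(\xi)=\prod_{s=1}^k(\xi-a_s),\qquad L=L_m(D).$$

For data $y_i$, the regularized solution minimizes

$$M(f)=\sum_{i=1}^l w_i[f(x_i)-y_i]^2+\lambda\int_{\mathbb R}(Lf)^2, \tag{1}$$

and the posterior is the Gaussian law formally proportional to $\exp(-M(f))$. Let $d$ be the number of zeros among the $a_s$. We always assume $l\ge\max(d,1)$, so that the posterior is proper.

For $0\le k<m$, let $V_k(x)$ be the posterior variance of $L_k(D)f(x)$. In particular $V_0$ is the variance of $f(x)$.

When all $a_s$ vanish we speak of the *polynomial prior*, and $V_k$ is then the variance of $f^{(k)}(x)$. If the samples lie in $[0,1]$, integrating only over $[0,1]$ in (1) gives the same variances there, because $f$ can be continued by its Taylor polynomials at no cost. The model of [7] is the polynomial prior with $m=2$ and $w_i=1$. Taking $m=2$ and $a_1=0<a_2$ gives splines in tension. Taking $a_1=\dots=a_m>0$ gives the Matérn prior of smoothness $m-\frac12$.

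Our main result, theorem 1, includes the sharp estimate

$$\big|V_k^{(2m-1-2k)}(x)\big|\le\frac{4^{m-1-k}}{2\lambda}, \tag{2}$$

valid in every gap of every design. Section 3 proves the estimate and section 4 its sharpness. Section 5 treats the shape of the variance in the cubic case.

## 2. Previous work

### 2.1. The variance as a piecewise polynomial

Keren and Nissenboim [7] express the variance through a reproducing kernel (their theorems 2 and 3). For the second-order smoothness term they show that it is piecewise of degree at most six (their theorem 5). The degree bound for general $m$ follows at once from the classical theory of spline kernels [13], and we do not claim it as new.

The same extremal quantities occur as best constants in pointwise Sobolev inequalities. For a single interval with Dirichlet conditions, they were analysed by Kalyabin [5] and by Garmanova and Sheipak [4]. The present work differs in giving estimates that hold uniformly over all designs.

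### 2.2. Bounds that do not depend on the design

The modulus of continuity given in [8] for the posterior standard deviation depends on the design. A design-independent Lipschitz bound in the kernel metric appears in [2]. When all $a_s>0$, the Cauchy–Schwarz inequality similarly bounds the derivatives of $V_0$ up to order $m-1$. That argument stops there, because $f^{(m)}(x)$ has infinite variance. Estimate (2) reaches order $2m-1$.

The closest predecessor concerns $m=1$. The diagonal $\rho$ of the Green function of $-D^2+q$, with $q\ge0$, satisfies $|\rho'|\le1$. This accompanies the Davies–Harrell representation [3]; see Chernyavskaya and Shuster [1]. It is essentially the case $m=1$ of (2). To our knowledge, (2) is new for every $m\ge2$.

Related in spirit are Shadrin's mesh-independent bound for the orthogonal spline projector [12] and the domain-independent estimates of Mayboroda and Maz'ya for polyharmonic Green functions [10]. Neither is used below.

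### 2.3. Total positivity

The positivity of compound matrices along a differential system is a classical tool [6, 11]. Reading the diagonal entries of a projection as probabilities, through the Cauchy–Binet formula, is familiar from determinantal measures [9]. We use both ideas. The additional step is to apply them to many different factorizations of the same operator, and to write the derivative in (2) as a signed sum of the resulting probabilities.

## 3. Mathematical analysis of the uncertainty

Let $\mathcal H$ consist of the functions $f\in H^m_{\rm loc}(\mathbb R)$ with $f^{(j)}\in L^2(\mathbb R)$ for $d\le j\le m$. Give it the inner product

$$(f,u)=\sum_iw_if(x_i)u(x_i)+\lambda\int Lf\,Lu .$$

By Plancherel's theorem, $\int(Lf)^2$ is equivalent to $\sum_{j=d}^m\int(f^{(j)})^2$. The sample values control the remaining polynomial of degree less than $d$. Hence $\mathcal H$ is a Hilbert space, and for $k<m$ the functional $f\mapsto f^{(k)}(x)$ is bounded and depends continuously on $x$. If $h$ denotes the reproducing kernel, then as in [7, 13]

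$$V_k(x)=\frac12\sup_{f\ne0}\frac{[L_k(D)f(x)]^2}{(f,f)}=\frac12L_k(\partial_x)L_k(\partial_y)h(x,y)\Big|_{y=x}. \tag{3}$$

The regularized solution is $\sum_iw_iy_ih(x_i,\cdot)$. For an interval $K$ put

$$\mathrm{df}(K)=\sum_{x_i\in K}w_ih(x_i,x_i).$$

Each summand is at most one, and $\mathrm{df}(\mathbb R)$ is the usual effective number of degrees of freedom.

**Theorem 1.** *Consider the model of section 1.1. Let $0\le k<m$ and $n=2m-1-2k$.*

*(a) For every design, $V_k\in C^{n-1}(\mathbb R)$. In each gap $V_k$ is analytic and $|V_k^{(n)}|\le2^{n-2}/\lambda$.*

*(b) The total variation of $V_k^{(n)}$ on an open interval $K$, including its jumps, is at most $2^n(\mathrm{df}(K)+m)/\lambda$.*

*(c) For each fixed $\lambda,a_1,\dots,a_m$, the constant in (a) cannot be lowered, and $V_k^{(n+1)}$ has no bound that is independent of the design. For the polynomial prior, the constant is approached by designs with $m$ points and unit weights.*

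*(d) For the polynomial prior, $V_k$ is a polynomial of degree at most $4m-2-2k$ in each gap. If $l>m$, then in every bounded gap it has exactly this degree and a negative leading coefficient.*

Parts (a) and (b) rest on the three lemmas below. Parts (c) and (d) are proved in section 4.

### 3.1. The regular part of the kernel

Put

$$P(\xi)=\prod_{s=1}^m(\xi-a_s)(\xi+a_s),\qquad \widetilde L=\prod_{s=1}^m(D+a_s),\qquad \gamma_i=(-1)^{m-1}w_i/\lambda .$$

Let $\mathcal S$ be the space of solutions of

$$\lambda(-1)^mP(D)u+\sum_iw_iu(x_i)\delta_{x_i}=0. \tag{4}$$

These are the functions $u\in C^{2m-2}(\mathbb R)$ that satisfy $P(D)u=0$ in the gaps and for which $u^{(2m-1)}$ jumps by $\gamma_iu(x_i)$ at $x_i$. Thus $\dim\mathcal S=2m$. Let $\mathcal S_-$ be the subspace where $Lu=0$ to the left of $x_1$, and $\mathcal S_+$ the subspace where $\widetilde Lu=0$ to the right of $x_l$. Each has dimension $m$.

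Let $g$ solve $P(D)g=0$ with $g(0)=\dots=g^{(2m-2)}(0)=0$ and $g^{(2m-1)}(0)=1$. Since $P$ is even, $g$ is odd. Let $g_y$ be the element of $\mathcal S$ with these same initial values at $y$. Then $g_y(x)=g(x-y)$ whenever $x$ and $y$ lie in one gap.

**Lemma 1.** *We have $\mathcal S=\mathcal S_-\oplus\mathcal S_+$. If $\pi$ is the projection onto $\mathcal S_-$ along $\mathcal S_+$, then*

$$h(x,y)=\frac{(-1)^m}{\lambda}\big[\mathbf 1_{x>y}\,g_y(x)-(\pi g_y)(x)\big]. \tag{5}$$

**Proof.** Suppose $u\in C^{2m-2}$ is piecewise smooth, with $Lu=0$ near $-\infty$ and $\widetilde Lu=0$ near $+\infty$. At each end, $u$ is a polynomial of degree less than $d$ plus exponentially decaying terms. So $u\in\mathcal H$, and $Lu$ and its derivatives decay exponentially. An element $f\in\mathcal H$ and its first $m-1$ derivatives grow at most polynomially. Integration by parts therefore shows that $(u,f)$ is the left side of (4) applied to $f$.

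For $u\in\mathcal S_-\cap\mathcal S_+$ this gives $(u,u)=0$, which proves the first claim. As a function of $x$, the right side of (5) agrees with an element of $\mathcal S_-$ for $x<y$ and with an element of $\mathcal S_+$ for $x>y$. Substituting it into the left side of (4) gives $\delta_y$. Hence it represents evaluation at $y$. □

For $x,y$ in the same gap, (5) can be written as

$$h(x,y)=R(x,y)+\frac{(-1)^m}{2\lambda}\,g(|x-y|),\qquad R(x,y)=\frac{(-1)^m}{\lambda}\Big[\tfrac12g_y(x)-(\pi g_y)(x)\Big]. \tag{6}$$

The regular part $R$ is symmetric. It is a finite sum of products $u(x)v(y)$ with $u,v\in\ker P(D)$, because $g(x-y)$ is. The function $g(|t|)$ is of class $C^{2m-2}$, and its derivatives up to that order vanish at zero. By (3), $V_k$ is therefore analytic in each gap, and

$$V_k^{(j)}(x)=\tfrac12(\partial_x+\partial_y)^jL_k(\partial_x)L_k(\partial_y)R(x,y)\big|_{y=x}. \tag{7}$$

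### 3.2. Derivatives as entries of a projection

Arrange the $2m$ labelled roots $\pm a_1,\dots,\pm a_m$ in any order $r_0,\dots,r_{2m-1}$. For $0\le p,q\le2m-1$ define

$$Q_p(\xi)=\prod_{s<p}(\xi-r_s),\qquad B_q(\eta)=\prod_{s>q}(-\eta-r_s).$$

For $x$ in a gap, the numbers $z_p(x)=Q_p(D)u(x)$ are coordinates on $\mathcal S$. We call $z(x)$ the *jet* of $u$. With $E_{pq}$ denoting the matrix units, the jet obeys

$$z'=Az,\qquad A=\operatorname{diag}(r_p)+\sum_{p=0}^{2m-2}E_{p,p+1}$$

in the gaps. On crossing $x_i$ it is multiplied by $T_i=I+\gamma_iE_{2m-1,0}$.

Let $\Pi(x)$ be the matrix of $\pi$ in these coordinates. Then

$$\Pi'=A\Pi-\Pi A,\qquad \Pi(x_i+)=T_i\,\Pi(x_i-)\,T_i^{-1}. \tag{8}$$

**Lemma 2.** *For every ordering of the roots and every $x$ in a gap,*

$$Q_p(\partial_x)B_q(\partial_y)R(x,y)\big|_{y=x}=\frac{(-1)^m}{\lambda}\Big(\tfrac12\delta_{pq}-\Pi_{pq}(x)\Big).$$

**Proof.** We have $B_q(\partial_y)g(x-y)=G(x-y)$, where $G=\prod_{s>q}(D-r_s)g$. In $Q_p(D)G(0)$, the operator acting on $g$ has order at most $2m-2$ if $p<q$. It is monic of order $2m-1$ if $p=q$, and it is divisible by $P(D)$ if $p>q$. So $Q_p(D)G(0)=\delta_{pq}$. This says that the jet at $y$ of $B_q(\partial_y)g_y\in\mathcal S$ is the $q$th unit vector. Now apply (6). □

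**Lemma 3.** *For every ordering of the roots and every $x$ in a gap,*

$$0\le\Pi_{pp}(x)\le1\quad(0\le p\le2m-1),\qquad \Pi_{p+1,p}(x)\ge0\quad(0\le p\le2m-2).$$

**Proof.** For a matrix $C$, let $\Lambda C$ be the matrix of its $m\times m$ minors. The Cauchy–Binet formula says that $\Lambda$ is multiplicative. Inequalities between matrices are understood entrywise.

*Step 1: the evolution has nonnegative minors.* The matrix $E_{p,p+1}$ acts as a derivation on ordered wedge products of $m$ unit vectors. It replaces the index $p+1$ by $p$, or gives zero, and no reordering is needed. So the generator of $\Lambda \mathrm e^{tA}$ has nonnegative off-diagonal entries, and $\Lambda \mathrm e^{tA}\ge0$ for $t\ge0$. For the same reason $\Lambda(I+tE_{p,p+1})\ge0$ for $t\ge0$.

Replacing the index $0$ by $2m-1$ requires $m-1$ transpositions. So $\Lambda T_i$ has unit diagonal, and its other nonzero entries equal $(-1)^{m-1}\gamma_i=w_i/\lambda>0$.

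*Step 2: so do the conditions at infinity.* The jets of $\ker L$ form the column space of a unique $2m\times m$ matrix $Y_0$ whose upper block is the identity. The jets of $\ker\widetilde L$ form the null space of a unique $m\times2m$ matrix $U_0$ whose right block is the identity. Both matrices depend continuously on $(a_1,\dots,a_m)$.

Suppose first that the $a_s$ are positive and distinct. The eigenvalues of $A$ are then the distinct numbers $\pm a_s$, and $\sum a_s$ is strictly the largest sum of $m$ of them. Consequently

$$\lim_{t\to\infty}\mathrm e^{-t\sum a_s}\Lambda \mathrm e^{tA}=\Lambda\big(Y_0(U_0Y_0)^{-1}U_0\big)=\frac{(\Lambda Y_0)(\Lambda U_0)}{\det(U_0Y_0)} .$$

The limit is nonnegative. The column $\Lambda Y_0$ and the row $\Lambda U_0$ each contain an entry equal to one, so both are nonnegative. By continuity, $\Lambda Y_0\ge0$ and $\Lambda U_0\ge0$ for all $a_s\ge0$.

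*Step 3: conclusion.* Multiply $Y_0$ on the left by the evolution from a point far to the left up to $x$, and call the result $Y$. Multiply $U_0$ on the right by the evolution from $x$ to a point far to the right, and call the result $U$. By steps 1 and 2, $\Lambda Y\ge0$ and $\Lambda U\ge0$.

The column space of $Y$ represents $\mathcal S_-$ and the null space of $U$ represents $\mathcal S_+$. By lemma 1, $UY$ is invertible. Hence $\det(UY)>0$ and $\Pi=Y(UY)^{-1}U$. The formula for a rank-one update gives

$$\det\big(U(I+tE_{pq})Y\big)=\det(UY)\,(1+t\,\Pi_{qp}).$$

The left side is nonnegative whenever $\Lambda(I+tE_{pq})\ge0$. For $q=p$ this holds for all $t\ge-1$, which gives $0\le\Pi_{pp}\le1$. For $q=p+1$ it holds for all $t\ge0$, which gives $\Pi_{p+1,p}\ge0$. □

### 3.3. The universal bound

**Proof of theorem 1(a).** Fix one ordering of the roots. The products $Q_p(\xi)B_q(\eta)$ with $p<q$ span the polynomials in $\xi,\eta$ of total degree at most $2m-2$. By (7) and lemma 2, each $V_k^{(j)}$ with $j<n$ is a linear combination of the entries $\Pi_{pq}$ with $p<q$, with the same coefficients in all gaps. Conjugation by $T_i$ changes only the last row and the first column of a matrix. These entries are therefore continuous, and $V_k\in C^{n-1}(\mathbb R)$.

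The labelled roots $\pm a_{k+1},\dots,\pm a_m$ number $n+1$. Set one of them aside as $r_*$ and call the others $\rho_1,\dots,\rho_n$. Since $\xi+\eta=(\xi-\rho_s)+(\eta+\rho_s)$ for each $s$,

$$(\xi+\eta)^nL_k(\xi)L_k(\eta)=\sum_{S\subset\{1,\dots,n\}}L_k(\xi)\prod_{s\in S}(\xi-\rho_s)\;L_k(\eta)\prod_{s\notin S}(\eta+\rho_s).$$

For each $S$, order the roots as

$$a_1,\dots,a_k,\quad(\rho_s)_{s\in S},\quad r_*,\quad(\rho_s)_{s\notin S},\quad-a_1,\dots,-a_k .$$

Here $r_*$ has index $p=k+|S|$, and the term belonging to $S$ equals $(-1)^{p+1}Q_p(\xi)B_p(\eta)$. Let $\theta_S(x)$ be the entry $\Pi_{pp}(x)$ for this ordering. Then (7) and lemma 2 give

$$V_k^{(n)}(x)=\frac1{2\lambda}\sum_{S}(-1)^{m+k+|S|}\Big(\theta_S(x)-\frac12\Big). \tag{9}$$

By lemma 3, each of the $2^n$ summands has modulus at most $\frac12$. □

**Proof of theorem 1(b).** It suffices to treat a bounded $K$ whose endpoints are not sampling points. Fix an ordering. In the gaps, (8) gives

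$$\Pi_{pp}'=\Pi_{p+1,p}-\Pi_{p,p-1},$$

where entries with an index out of range are zero. By lemma 2, $\gamma_i\Pi_{0,2m-1}(x_i)=w_ih(x_i,x_i)$. By (8), on crossing $x_i$ the entry $\Pi_{00}$ falls by this amount and $\Pi_{2m-1,2m-1}$ rises by it. The other diagonal entries do not jump.

Put $N_p=\int_K\Pi_{p+1,p}$ for $0\le p\le2m-2$, and $N_{-1}=N_{2m-1}=\mathrm{df}(K)$. By lemma 3, $\Pi_{pp}$ is the difference of two nondecreasing functions whose increments over $K$ are $N_p$ and $N_{p-1}$. Since $0\le\Pi_{pp}\le1$, we have $|N_p-N_{p-1}|\le1$. Every index is within $m$ steps of $-1$ or of $2m-1$, so $N_p\le\mathrm{df}(K)+m$. Thus $\Pi_{pp}$ has variation at most $2(\mathrm{df}(K)+m)$ on $K$. Inserting this in (9) completes the proof. □

For proper priors, the bound extends to all lower orders and to ordinary derivatives of $f$.

**Corollary 1.** *Suppose all $a_s>0$, and let $k<m$. The posterior variance of $f^{(k)}(x)$, and its derivatives in the gaps up to order $2m-1-2k$, are bounded by $C/\lambda$. The constant $C$ depends only on $a_1,\dots,a_m$.*

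**Proof.** The Sobolev inequality and (3) give $V_p\le C/\lambda$ for all $p<m$. By theorem 1(a) and the Landau–Kolmogorov inequality, $|V_p^{(j)}|\le C/\lambda$ whenever $j+2p\le2m-1$. The corresponding polynomials $(\xi+\eta)^jL_p(\xi)L_p(\eta)$ have leading forms $(\xi+\eta)^j(\xi\eta)^p$, so they span all symmetric polynomials of degree at most $2m-1$. In particular their span contains $(\xi+\eta)^j(\xi\eta)^k$ for $j\le2m-1-2k$. The claim follows from (7) and its analogue with $D^k$ in place of $L_k(D)$. □

## 4. The polynomial prior and sharpness

### 4.1. The exact range

For the polynomial prior, the probabilities in (9) have a direct meaning. Given $x$ in a gap and $0\le j<m$, let $F_{j,x}$ be the regularized solution for the data

$$y_i=\operatorname{sgn}(x_i-x)\,\frac{(x_i-x)^j}{j!},$$

and put $s_j(x)=F_{j,x}^{(j)}(x)$. The data come from a function whose $j$th derivative jumps from $-1$ to $1$ at $x$. The next theorem says in particular that the fitted derivative never overshoots at the jump itself.

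**Theorem 2.** *For the polynomial prior, $0\le k<m$, $n=2m-1-2k$ and $x$ in a gap,*

$$V_k^{(n)}(x)=\frac1{2\lambda}\sum_{j=k}^{m-1}(-1)^{m+j}\binom n{j-k}s_j(x). \tag{10}$$

*For fixed $\lambda$ and $x$, the closure of the set of vectors $(s_0(x),\dots,s_{m-1}(x))$ arising from designs that avoid $x$ is exactly $[-1,1]^m$. Each vertex of the cube is approached by designs with $m$ points and unit weights.*

**Proof.** By lemma 1, $h(\cdot,y)$ is a polynomial of degree less than $m$ near $\pm\infty$, and

$$\lambda(-1)^m\partial_x^{2m}h(\cdot,y)=\delta_y-\sum_iw_ih(x_i,y)\delta_{x_i}.$$

Integrate $j+1$ times from the left, do the same from the right, and average. The contribution of $\delta_y$ is the derivative of the term $g(|x-y|)$ in (6). What remains is

$$\partial_x^{2m-1-j}R(x,y)=\frac{(-1)^{m+j}}{2\lambda}F_{j,x}(y). \tag{11}$$

Differentiate $j$ times in $y$ and set $y=x$. The binomial expansion of (7) and the symmetry of $R$ then give (10). Comparison with lemma 2 gives $s_j=1-2\Pi_{pp}$ with $p=2m-1-j$, so $|s_j|\le1$ by lemma 3.

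Conversely, take $x=0$ and $(\tau_0,\dots,\tau_{m-1})\in[-1,1]^m$. For $0\le i<m$ and small $\varepsilon>0$, place samples at $\pm\varepsilon^{m-i}$ with weights

$$\delta\,\varepsilon^{i^2}(1\pm\tau_i)/2,$$

omitting any point of weight zero.

First let $\delta\to0$. The regularized solution $F$ costs no more than the weighted least-squares polynomial of degree less than $m$. Hence $\int(F^{(m)})^2\to0$, and the residual sum of squares of $F$ is at most that of the polynomial. The polynomial is the unique least-squares minimizer, so $F$ converges to it locally in $C^{m-1}$. Thus $s_j(0)$ tends to the coefficient of $t^j$ in the least-squares fit to $\operatorname{sgn}(t)t^j$.

Now let $\varepsilon\to0$. In the weighted norm with the factor $\delta$ removed,

$$\|t^j\|^2=\varepsilon^{2jm-j^2}\sum_{i=0}^{m-1}\varepsilon^{(i-j)^2}.$$

So the unit vector $v_j=t^j/\|t^j\|$ concentrates on the points $\pm\varepsilon^{m-j}$. The Gram matrix of the $v_j$ tends to the identity, and $\langle v_p,\operatorname{sgn}(t)v_j\rangle\to\tau_j\delta_{pj}$. The coefficient in question therefore tends to $\tau_j$.

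At a vertex of the cube there are exactly $m$ samples. Then $F$ is the interpolating polynomial whatever the weights, so they may all be taken equal to one. □

For $m=2$, theorem 2 gives

$$|V_1'|\le\frac1{2\lambda},\qquad|V_0'''-3V_1'|\le\frac1{2\lambda},$$

and the attainable pairs $(V_0''',V_1')$ are dense in this parallelogram.

### 4.2. Completion of the proof of theorem 1

**Proof of (d).** The polynomial $R$ has degree at most $2m-1$ in each variable, so (7) gives the degree bound.

Fix a bounded gap and a point $x$ in it, and put $\chi_i=\operatorname{sgn}(x_i-x)$ and $F=F_{0,x}$. Then

$$\lambda(-1)^mF^{(2m)}=\sum_iw_i(\chi_i-F(x_i))\delta_{x_i}.$$

Integrating from both sides and averaging, we find that in this gap

$$\lambda(-1)^mF^{(2m-1)}=-\tfrac12\sum_iw_i\chi_i(\chi_i-F(x_i))=-\tfrac12M(F).$$

Here $M$ is the cost for the data $\chi_i$, and the last equality uses $(F,F)=\sum w_i\chi_iF(x_i)$. By (11),

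$$\partial_x^{2m-1}\partial_y^{2m-1}R=-\frac{M(F)}{4\lambda^2}.$$

If $M(F)=0$, then $F$ is a nonconstant polynomial of degree less than $m$ that interpolates the $\chi_i$. By Rolle's theorem $F'$ has at least $l-2$ zeros, so $l\le m$. Hence for $l>m$ the coefficient of $x^{2m-1}y^{2m-1}$ in $R$ is negative, and (7) gives the claim. □

**Proof of (c).** For the polynomial prior, approach the vertex $\tau_j=(-1)^{m+j}$ in (10). Since

$$\sum_{j=k}^{m-1}\binom n{j-k}=2^{n-1},$$

the value $2^{n-2}/\lambda$ is approached.

For a general prior, fix a design $(x_i,w_i)$ with $l\ge m$. Let $W_{k,\varepsilon}$ be its variance for the parameters $\varepsilon a_1,\dots,\varepsilon a_m$. Let $V_k$ be the variance for the original parameters and the design $(\varepsilon x_i,\varepsilon^{1-2m}w_i)$. A change of variable in (3) gives $V_k(\varepsilon x)=\varepsilon^nW_{k,\varepsilon}(x)$. Therefore

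$$V_k^{(n)}(\varepsilon x)=W_{k,\varepsilon}^{(n)}(x),\qquad V_k^{(n+1)}(\varepsilon x)=\varepsilon^{-1}W_{k,\varepsilon}^{(n+1)}(x).$$

The matrices $Y$ and $U$ of lemma 3 are continuous in $\varepsilon$, and $UY$ is invertible at $\varepsilon=0$ because $l\ge m$. By (8) and (9), both derivatives of $W_{k,\varepsilon}$ converge to their values for the polynomial prior as $\varepsilon\to0$. The first identity thus carries the sharpness over to the general prior. By (d), the design and $x$ can also be chosen with $W_{k,0}^{(n+1)}(x)\ne0$. The second identity then shows that $V_k^{(n+1)}$ is unbounded over designs. □

### 4.3. Computational issues

By theorem 1, the variance can be tabulated on a grid chosen without looking at the design.

**Corollary 2.** *In the setting of theorem 1, divide $[0,1]$ into $N$ equal cells. In each cell, interpolate $V_k$ at the $n$ Chebyshev nodes by a polynomial of degree less than $n$. For every design the error is at most*

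$$\frac1{2\lambda\,n!\,(2N)^n}.$$

**Proof.** By theorem 1(a), $V_k^{(n-1)}$ is Lipschitz on $\mathbb R$ with constant $2^{n-2}/\lambda$. So its divided differences of order $n$ are at most $2^{n-2}/(\lambda\,n!)$ in modulus, even across sampling points. The node polynomial has modulus at most $2(4N)^{-n}$. □

In the model of [7], the error for $V_0$ is at most $1/(96\lambda N^3)$. There $V_0\ge1/(2l)$, so a table of $3\lceil(l/(48\lambda c))^{1/3}\rceil$ exact values gives $V_0$ throughout $[0,1]$ with relative error at most $c$.

## 5. Uncertainty of the function and the derivative in the cubic case

In this section the prior is polynomial, $m=2$ and $l\ge2$. The weights are arbitrary.

### 5.1. The number of peaks

The degree bound alone would permit three local maxima in each bounded gap. The true total is at most the number of these gaps.

**Theorem 3.** *In the cubic case, $V_0$ has at most $2l-1$ critical points and at most $l-1$ local maxima on $\mathbb R$. For every design, it has exactly $l-1$ local maxima when $\lambda$ is small enough.*

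**Proof.** By (10), $V_0'''=(s_0-3s_1)/(2\lambda)$, where

$$s_0(x)=\sum_iw_ih(x_i,x)\operatorname{sgn}(x_i-x),\qquad s_1(x)=\sum_iw_i\,\partial_yh(x_i,x)\,|x_i-x| .$$

Regularization reproduces linear data. So $s_0=s_1=1$ to the left of $x_1$, and $s_0=s_1=-1$ to the right of $x_l$. In these two gaps $V_0'''$ equals $-1/\lambda$ and $1/\lambda$ respectively. At $x_i$ the function $s_1$ is continuous, while $s_0$ falls by $2w_ih(x_i,x_i)$. Thus all jumps of $V_0'''$ are downward.

If $l\ge3$, theorem 1(d) shows that $V_0'''$ is a cubic with negative leading coefficient in each bounded gap. If $l=2$, then $s_0=-s_1=(2x-x_1-x_2)/(x_2-x_1)$ in the bounded gap, and $V_0'''$ is a nonconstant linear function there. In both cases $V_0'''$ has finitely many zeros and passes from negative to positive at most once per bounded gap. It starts negative and ends positive, so it changes sign at most $2l-3$ times.

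The continuous function $V_0''$ is therefore strictly monotone on each of at most $2l-2$ intervals covering $\mathbb R$. It has at most $2l-2$ zeros, and by Rolle's theorem $V_0'$ has at most $2l-1$. Since $V_0\to\infty$ at both ends, the local minima outnumber the local maxima by one. So there are at most $l-1$ maxima.

Finally, (3) gives $V_0(x_i)\le1/(2w_i)$ for all $\lambda$. Testing (3) with a bump supported in a bounded gap shows that $V_0$ tends to infinity at the midpoint of that gap as $\lambda\to0$. For small $\lambda$, every bounded gap thus contains a local maximum. □

### 5.2. The function versus the derivative

It is observed in [7] that the derivative can be most reliable exactly where the function is least reliable. There is a sharp limit to this effect.

**Theorem 4.** *In the cubic case, for every design, every $\lambda>0$ and every $x$,*

$$V_0(x)\le144\,\lambda^2\,V_1(x)^3 .$$

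*The constant $144$ cannot be lowered.*

**Proof.** Dividing the inner product by $\lambda$ reduces the claim to $\lambda=1$. By continuity we may assume that $x$ lies in a gap. For $u\in\mathcal S_-$ and $f\in\mathcal H$, integration by parts gives

$$\int_{-\infty}^xu''f''+\sum_{x_i<x}w_iu(x_i)f(x_i)=(u''f'-u'''f)(x). \tag{12}$$

Taking $f=u$ on $(-\infty,x]$ shows that $u$ is determined by $(u(x),u'(x))$. The symmetry of the left side of (12) then allows us to write

$$u''=-\beta u+\kappa u',\qquad u'''=-\alpha u+\beta u' \tag{13}$$

for all $u\in\mathcal S_-$, with coefficients depending on $x$. By (12), the least possible contribution of $(-\infty,x]$ to $(f,f)$, given $f(x)=p$ and $f'(x)=q$, is $\alpha p^2-2\beta pq+\kappa q^2$. In particular $\alpha,\kappa\ge0$ and $\beta^2\le\alpha\kappa$.

Differentiating (13) gives

$$\alpha'=-\beta^2,\qquad\beta'=\alpha-\beta\kappa,\qquad\kappa'=2\beta-\kappa^2$$

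in the gaps. At $x_i$, the coefficient $\alpha$ rises by $w_i$ while $\beta$ and $\kappa$ are continuous. All three vanish to the left of $x_1$. For $\psi=3\alpha-\beta\kappa$ and $\varphi=3\beta-\kappa^2$ we obtain

$$\psi'=5(\alpha\kappa-\beta^2)-2\kappa\psi,\qquad\varphi'=\psi-2\kappa\varphi .$$

The jumps of $\psi$ are positive and $\varphi$ is continuous. An integrating factor shows first that $\psi\ge0$ and then that $\varphi\ge0$. Hence $\kappa^4\le9\beta^2\le9\alpha\kappa$, and so $\kappa^3\le9\alpha$.

By reflection, the least contribution of $[x,\infty)$ is $\tilde\alpha p^2+2\tilde\beta pq+\tilde\kappa q^2$, with $\tilde\kappa^3\le9\tilde\alpha$. The sum of the two forms has determinant $\Delta$ with $0<\Delta\le(\alpha+\tilde\alpha)(\kappa+\tilde\kappa)$. By (3),

$$2V_0=\frac{\kappa+\tilde\kappa}{\Delta},\qquad 2V_1=\frac{\alpha+\tilde\alpha}{\Delta}.$$

Therefore

$$\frac{V_0}{V_1^3}\le\frac{4(\kappa+\tilde\kappa)^3}{\alpha+\tilde\alpha}\le\frac{16(\kappa^3+\tilde\kappa^3)}{\alpha+\tilde\alpha}\le144 .$$

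Sharpness is shown in section 6.1. □

## 6. Examples

### 6.1. Two sampling points

Take the cubic case with unit weights at $0$ and $1$. The orthonormal basis in lemma 16 of [7] gives, on $[0,1]$,

$$V_0(x)=\frac{x^2+(1-x)^2}2+\frac{x^2(1-x)^2}{6\lambda},\qquad V_1(x)=1+\frac{1-3x+3x^2}{6\lambda}.$$

Thus $V_0'''=(4x-2)/\lambda$ and $V_1'=(2x-1)/(2\lambda)$. Both reach the bounds of theorem 1(a) as one-sided limits at the endpoints. At the midpoint, $V_0=\frac14+\frac1{96\lambda}$ and $V_1=1+\frac1{24\lambda}$, so $V_0/(\lambda^2V_1^3)\to144$ as $\lambda\to0$. The configuration used in [7] to contrast the two uncertainties is therefore asymptotically extremal among all designs.

### 6.2. A Matérn prior

The prior covariance $\sigma^2(1+a|t|)\mathrm e^{-a|t|}$ corresponds to $m=2$, $a_1=a_2=a$ and $1/\lambda=8a^3\sigma^2$. Theorem 1 gives

$$|V_0'''|\le16a^3\sigma^2$$

in every gap of every design, and no smaller constant has this property.

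## 7. Summary

For the one-dimensional priors of section 1.1, the derivative of order $2m-1-2k$ of $V_k$ is a signed sum of probabilities. This gives a bound with the best constant and at the highest order possible for arbitrary designs. It also bounds the variation of that derivative in terms of the effective degrees of freedom.

For polynomial priors we determined the closure of the joint range of these derivatives, and the exact degree of the variance in bounded gaps when $l>m$. For the second-order smoothness term we obtained the sharp number of peaks of the variance and a sharp relation between the uncertainties of the function and its derivative.
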